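# Variational Maximum A Posteriori by Annealed f-Divergences: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines all $f$-divergences for which an annealed Gaussian approximation recovers the maximum a posteriori (MAP) estimate. Hua and Wu showed, for a class of positive continuous posteriors, that the Gaussian mean which globally minimizes the Kullback-Leibler (KL) divergence tends to the MAP estimate as the variance vanishes. We consider every bounded posterior which has a well-separated mode, approaches its supremum on open sets, and is at finite divergence from some Gaussian. For an arbitrary convex $f$ and every dimension $n$, we give a necessary and sufficient condition for convergence on this whole class. In particular, it is enough that $f(0)-f(t)=o\big((\log\log\frac1t/\log\frac1t)^{n/2}\big)$ as $t\to0$, and $o$ cannot be replaced by $O$. When $f$ is Hölder continuous at zero and the posterior is $C^3$ near a nondegenerate mode, we also bound the error. Under a further doubling condition, we find its leading term.

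**Index Terms**—Variational inference, deterministic annealing, maximum a posteriori estimation, $f$-divergence, mode seeking.

## 1 Introduction

A Bayesian analysis is often summarized by the MAP estimate, the point $x^*$ at which the posterior p.d.f. $p$ is largest. Variational inference instead returns the member of a tractable family that is closest to $p$. Hua and Wu [1] connected the two tasks by taking the Gaussian family $q_\sigma^\mu=\mathcal N(\mu,\sigma^2I_n)$ and treating $\sigma^2$ as a temperature.

Their theorem assumes that $p$ is bounded, continuous, and positive, vanishes at infinity, and has a unique maximizer $x^*$. It also assumes that $\log p$ is integrable against the standard Gaussian. The conclusion is that the minimizers $\mu_\sigma$ of $KL(q_\sigma^\mu\|p)$ converge to $x^*$ as $\sigma\to0$.

The choice of divergence restricts this result. A hard constraint which excludes a set of positive volume makes the KL divergence infinite for every Gaussian. One cannot substitute another divergence at will, since $KL(p\|q_\sigma^\mu)$, when finite, is minimized by the posterior mean at every temperature. This raises the question of which divergences lead to the MAP estimate.

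In this paper, we answer the question for all $f$-divergences, over the class of posteriors in Definition 1. The resulting criterion contains the theorem of [1] under weaker hypotheses. It shows that the total variation, Hellinger, and Jensen-Shannon divergences work with no positivity or integrability assumption. It also shows that the answer can depend on the dimension. As with the theorem of [1], our results concern global minimizers. We do not claim that a particular local iteration finds them.

Section 2 discusses earlier work. Section 3 states the criterion, and Section 4 derives explicit tests from it. Section 5 gives the convergence rate for smooth posteriors, and Section 6 concludes. The proofs of the two theorems are in the appendices.

## 2 Related Work

The relevant literature falls into three groups: Gaussian smoothing, variational inference with general divergences, and mode estimation.

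Minimizing $KL(q_\sigma^\mu\|p)$ amounts to maximizing a Gaussian convolution of $\log p$. Convergence of the optimizers of such mollified functions, including discontinuous ones, is studied in [2]. Jo [3] obtains localization rates and uniqueness under growth conditions and a prescribed local profile. Yi et al. [4] bound the displacement of the mode of a smoothed density under sub-Gaussian tails and local strong log-concavity. In [5], [6], the objective is transformed before it is smoothed, and in [7] the weight of the entropy is annealed.

These works average a function of $p$ against a kernel. Rényi divergences also have this form, since they smooth $p^{1-\alpha}$. A general $f$-divergence is not such a convolution.

Variational inference with other divergences is developed in [8], [9]. Li and Farnia [10] analyze mode-seeking $f$-divergences, with guarantees for mixtures of symmetric quasiconcave distributions. Margossian et al. [11] give guarantees for symmetric targets. These are the closest results for general $f$. They concern the recovery of a component or a center of symmetry, whereas we seek the highest point of a density with no such structure. We know of no earlier necessary and sufficient condition for this problem.

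Estimating a mode through small balls or kernels goes back to Parzen [12] and Chernoff [13], and MAP estimates are treated as limits of Bayes estimates in [14]. The third-derivative bias of a kernel mode is classical [15]. The KL and Rényi cases of our rate formula are of that classical kind, and the new point is its extension to divergences that are not convolutions.

We borrow two tools: the integral representation of $f$-divergences [16], [17] and Ekeland's perturbation argument [18]. The transform $tf'(t)-f(t)$ used below also appears as Lindsay's residual adjustment function [19].

## 3 f-Divergence between a Gaussian and an Arbitrary p.d.f.

Let $f:(0,\infty)\to\mathbb R$ be convex and not affine. Write $f'$ for its right derivative and $f(0)$ for its limit at zero. Adding an affine function to $f$ does not affect the minimization, so we assume $f(1)=f'(1)=0$. The $f$-divergence is

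$$D_f(q\|p)=\int p(x)\,f\!\left(\frac{q(x)}{p(x)}\right)dx\in[0,\infty],\tag{1}$$

where the integrand is $q(x)f'(\infty)$ if $p(x)=0$. We write $q_\sigma=q_\sigma^0$ and $D_\sigma(\mu)=D_f(q_\sigma^\mu\|p)$.

**Definition 1.** *A p.d.f. $p$ on $\mathbb R^n$ with $M=\sup p<\infty$ is admissible, with mode $x^*$, if it has the following properties:*

- *(A1) $\sup_{|x-x^*|\ge\delta}p(x)<M$ for every $\delta>0$.*
- *(A2) The set $\{p>M-\epsilon\}$ has nonempty interior for every $\epsilon>0$.*
- *(A3) $D_f(g\|p)<\infty$ for at least one nondegenerate Gaussian $g$.*

*The divergence $D_f$ is MAP consistent in $\mathbb R^n$ if, for every admissible $p$, the function $D_\sigma$ attains a finite minimum for all small $\sigma$, and every choice of minimizers satisfies $\lim_{\sigma\to0}\mu_\sigma=x^*$.*

For the KL divergence, the hypotheses of [1] imply (A1)–(A3). An admissible p.d.f. need not be continuous, even at its mode, and need not tend to zero at infinity. If the divergence is bounded, that is, $f(0)+f'(\infty)<\infty$, then (A3) always holds.

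The criterion is expressed through the nondecreasing functions

$$\psi(t)=tf'(t)-f(t),\qquad G(r)=-\psi(e^{-r^2/2}),\qquad W(r)=1+G(r),\tag{2}$$

where $t>0$ and $r\ge0$. Note that $G(0)=0$. Define

$$A_\sigma=\int_{|x|\le1}\big[\psi(q_\sigma(x))+G(1/\sigma)\big]dx,\qquad J_\sigma(t)=\big[f'(t)-f'(q_\sigma(0)/2)\big]_+,\tag{3}$$

and

$$H_\sigma(r)=\begin{cases}G(r/\sigma)-G(1/\sigma),&r\ge1,\\0,&r<1.\end{cases}\tag{4}$$

None of these quantities involves the posterior.

**Theorem 1.** *The divergence $D_f$ is MAP consistent in $\mathbb R^n$ if and only if the following three conditions hold:*

- *(C1) For all $0<a<b$, we have $G(b/\sigma)-G(a/\sigma)=o(A_\sigma)$ as $\sigma\to0$.*
- *(C2) $\sup_{r\ge0}W(2r)/W(r)<\infty$.*
- *(C3) There are $C_*\ge1$ and $\sigma_0>0$ such that, for all $\sigma<\sigma_0$ and $r,h\ge0$,*

$$H_\sigma(r+h)-H_\sigma(r)\le C_*W(r+h)\big[A_\sigma+H_\sigma(h)+J_\sigma(C_*W(h))\big].\tag{5}$$

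*If (C1) fails, there is an admissible counterexample which also satisfies all the hypotheses of [1].*

**Proof.** See Appendix 2, which uses the lemmas of Appendix 1. □

Informally, $A_\sigma$ measures the reward for placing the Gaussian where $p$ is high, while $G(r/\sigma)$ is the charge for posterior mass left at distance $r$. Condition (C1) says that the reward dominates the variation of this charge at finite distances. Condition (C2) keeps the objective finite during annealing. Condition (C3) prevents small, remote pieces of the posterior from moving the minimizer.

A linear change of variables extends the theorem to covariances $\sigma^2\Sigma$ with $\Sigma$ fixed and positive definite.

The proofs use the locally finite measure $\nu(d\gamma)=\gamma\,df'(\gamma)$ on $(0,\infty)$, for which $\nu((s,t])=\psi(t)-\psi(s)$. Taylor's formula for convex functions gives, for $t>0$ and $s\ge0$,

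$$sf(t/s)=\int_{(0,1]}(s-t/\gamma)_+\,d\nu+\int_{(1,\infty)}(t/\gamma-s)_+\,d\nu.\tag{6}$$

In particular, $f(0)=\nu((0,1])=G(\infty)$. Conversely, every nonzero locally finite measure $\nu$ defines a divergence through (6).

## 4 Explicit Tests for MAP Consistency

The first test places no restriction on the growth of $f$ at infinity.

**Corollary 1.** *If $f(0)<\infty$ and*

$$f(0)-f(t)=o\left(\left(\frac{\log\log(1/t)}{\log(1/t)}\right)^{n/2}\right)\quad\text{as }t\to0,\tag{7}$$

*then $D_f$ is MAP consistent in $\mathbb R^n$. For every $n$, this becomes false if $o$ is replaced by $O$, even among bounded divergences.*

**Proof.** Put $t=e^{-r^2/2}$. Since $f'(t)\le0$,

$$G(\infty)-G(r)\le f(0)-f(t)=o(r^{-n}\log^{n/2}r).$$

By Lemma 1 in Appendix 1, $A_\sigma\ge c\sigma^n\log^{n/2}(1/\sigma)$. Hence $G(\infty)-G(a/\sigma)=o(A_\sigma)$ for every $a>0$. This gives (C1) and (C3), and (C2) holds because $G$ is bounded.

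For sharpness, let $r_k=\exp(4^k)$ and $w_k=2^{kn}r_k^{-n}$. Give $\nu$ a unit atom at $1$ and an atom of mass $w_k$ at each $e^{-r_k^2/2}$. The divergence is bounded, and (6) gives

$$f(0)-f(t)\le f(0)\sqrt t+\nu((0,\sqrt t\,])=O(r^{-n}\log^{n/2}r).$$

At $\sigma=1/r_k$, we have $G(2/\sigma)-G(1/\sigma)\ge w_k$, while (13) gives

$$A_\sigma\le Cr_k^{-n}\Big(2^{kn}+\sum_{j<k}w_j(r_j^n+2^{kn})\Big)\le C'w_k.$$

Thus (C1) fails. □

Condition (7) holds in every dimension for the KL, Pearson $\chi^2$, squared Hellinger, total variation, and Jensen-Shannon divergences. It also covers the Rényi divergence of $q_\sigma^\mu$ from $p$ of every order $0<\alpha<\infty$, which is an increasing function of an $f$-divergence satisfying (7). The KL case contains the theorem of [1].

The second test shows how the two ends of $f$ compete. We write $u\asymp v$ when $u/v$ stays between two positive constants.

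**Corollary 2.** *Suppose that $\psi(t)\asymp t^\alpha$ as $t\to\infty$, where $\alpha>0$. Suppose also that $G$ is $C^1$ for large $r$, with $G'(r)\asymp r^{\beta-1}$ for some $\beta\in\mathbb R$. Then $D_f$ is MAP consistent in $\mathbb R^n$ if and only if*

$$\beta<n(\alpha-1).\tag{8}$$

**Proof.** We have $G(b/\sigma)-G(a/\sigma)\asymp\sigma^{-\beta}$. In (13), the levels $\gamma>1$ contribute $\int_{|x|\le1}\psi(q_\sigma)_+\asymp\sigma^{n(1-\alpha)}$ to $A_\sigma$. The other levels contribute at most

$$C\sigma^n\int_{[0,1/\sigma)}\big(r^n+\log^{n/2}(1/\sigma)\big)\,dG(r),$$

which is $O(\sigma^{-\beta})$ whenever $\beta>-n$. If (8) fails, then $\beta>-n$ and $A_\sigma=O(\sigma^{-\beta})$, so (C1) fails.

If (8) holds, then $\sigma^{-\beta}=o(A_\sigma)$, which gives (C1). The assumption on $G'$ gives (C2). For $s\ge1$, it also gives

$$H_\sigma(s)\le C\sigma^{-\beta}\int_1^sr^{\beta-1}dr\le C'\sigma^{-\beta}W(s),$$

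and (C3) follows. □

Three examples illustrate (8):

- The symmetrized divergence $KL(q\|p)+KL(p\|q)$ has $(\alpha,\beta)=(1,2)$. It is MAP consistent in no dimension.
- The divergence $\int(q-p)^2/p+KL(p\|q)$ has $(\alpha,\beta)=(2,2)$. It is MAP consistent exactly when $n\ge3$.
- For a positive integer $N$, choose $\nu$ so that $(\alpha,\beta)=(1/2,-(N+1)/2)$. The resulting divergence is bounded and is MAP consistent exactly when $n\le N$.

**Remark.** Condition (C3) cannot be dropped from Theorem 1. For $k\ge1$, give $\nu$ an atom of mass $2^{-k}$ at $e^{-r_k^2/2}$ and an atom of mass $r_k^n$ at $2q_{\sigma_k}(0)>1$, where $r_k=k/\sigma_k$. Choose $\sigma_k\downarrow0$ so fast that the first $k-1$ pairs contribute at most $4^{-k}$ to $A_{\sigma_k}$ in (13). The other pairs contribute nothing to it.

Since $G\le1$, (C2) holds and the increment in (C1) tends to zero. That increment vanishes unless some $r_k$ lies in $[a/\sigma,b/\sigma)$. In that case, for small $\sigma$, the atom of mass $r_k^n$ gives $A_\sigma\ge c(\sigma r_k)^n\ge ca^n$. Thus (C1) holds. However, $H_{\sigma_k}(k+1)-H_{\sigma_k}(k)\ge2^{-k}$, so (5) fails with $h=1$.

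## 5 Convergence Rate of the Annealed Mean

When $f(0)<\infty$, put $\Psi(t)=\psi(t)+f(0)=\nu((0,t])$. The next theorem shows that $\Psi(q_\sigma/M)$ acts as a smoothing kernel near the mode. Its variance per coordinate is

$$V_\sigma=\frac{\int|x|^2\,\Psi(q_\sigma(x)/M)\,dx}{n\int\Psi(q_\sigma(x)/M)\,dx}.\tag{9}$$

**Theorem 2.** *Suppose that $f(0)<\infty$ and $f(0)-f(t)=O(t^\epsilon)$ as $t\to0$, for some $\epsilon>0$. Let $p$ be admissible and $C^3$ near $x^*$, with $\nabla^2p(x^*)$ nonsingular. Then $V_\sigma=O(\sigma^2\log(1/\sigma))$, and there is $c>0$ such that all minimizers satisfy*

$$|\mu_\sigma-x^*|=O\big(V_\sigma+e^{-c/\sigma^2}\big).\tag{10}$$

*If also $\Psi(2t)=O(\Psi(t))$ as $t\to\infty$, then*

$$\mu_\sigma=x^*-\frac{V_\sigma}{2}\big[\nabla^2p(x^*)\big]^{-1}\nabla\Delta p(x^*)+o(V_\sigma).\tag{11}$$

**Proof.** See Appendix 3. □

Formula (11) applies to each of the following divergences.

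| Divergence | $f(t)$ | $\Psi(t)$ | $V_\sigma$ |
|---|---|---|---|
| KL | $t\log t-t+1$ | $t$ | $\sigma^2$ |
| Rényi, $\alpha>0$, $\alpha\neq1$ | $\frac{t^\alpha-1-\alpha(t-1)}{\alpha(\alpha-1)}$ | $t^\alpha/\alpha$ | $\sigma^2/\alpha$ |
| Total variation | $(1-t)_+$ | $\mathbf 1_{t\ge1}$ | $\sim\frac{2n}{n+2}\sigma^2\log\frac1\sigma$ |
| Jensen-Shannon | $t\log t-(1+t)\log\frac{1+t}2$ | $\log(1+t)$ | $\sim\frac{2n}{n+4}\sigma^2\log\frac1\sigma$ |

To check the last two rows, put $R^2=2\sigma^2\log(q_\sigma(0)/M)$ and $z=(R^2-|x|^2)/(2\sigma^2)$. The total variation kernel is uniform on the ball of radius $R$, with variance $R^2/(n+2)$. The Jensen-Shannon kernel $\log(1+e^z)$ differs by at most $e^{-|z|}$ from the Epanechnikov kernel $z_+$, whose variance is $R^2/(n+4)$. These two divergences therefore lose exactly a logarithmic factor against KL when $\nabla\Delta p(x^*)\ne0$.

An error of smaller order than $\sigma^2$ is also possible. For $f(t)=e^t-et$, we have $\Psi(t)=(t-1)e^t+1$, and Laplace's method gives $V_\sigma\sim M\sigma^2/q_\sigma(0)$. Under the assumptions of Theorem 2 for this $f$, (10) gives $|\mu_\sigma-x^*|=O(\sigma^{n+2})$.

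## 6 Conclusion and Future Work

This paper extended the variational MAP theorem of [1] in three ways:

1. Theorem 1 identifies every $f$-divergence for which it holds on all admissible posteriors.
2. Corollaries 1 and 2 give a sharp modulus of continuity at zero and, for power-type divergences, an exact dimension threshold.
3. Theorem 2 bounds the error at a smooth nondegenerate mode when $f$ is Hölder continuous at zero, and gives the leading term under a doubling condition.

Two questions are left open:

1. What is the criterion for non-Gaussian families, or for covariances whose eigenvalues vanish at unrelated rates?
2. How does the choice of $f$ affect the ability of a local iteration to follow the global minimizer?

## Appendix 1: Lemmas for Theorem 1

Let $B(y,r)$ be the closed ball with center $y$ and radius $r$, and let $B_r=B(0,r)$. We write $|S|$ for the volume of a set $S$, and $X$ for a random vector with p.d.f. $p$. The positive constants $c,C$ may change from line to line. *Exponentially small* means $O(e^{-c/\sigma^2})$, and $\sigma$ is always taken small enough. Set

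$$\gamma_r=e^{-r^2/(2\sigma^2)},\qquad L_\gamma=\{q_\sigma\ge\gamma\},\qquad\Omega_\gamma(\mu)=\int\min(p,q_\sigma^\mu/\gamma)\,dx.$$

Then $\nu((\gamma_b,\gamma_a])=G(b/\sigma)-G(a/\sigma)$.

**Lemma 1.** *We have*

$$D_\sigma(\mu)=\int\big[\min(1,1/\gamma)-\Omega_\gamma(\mu)\big]\,d\nu.\tag{12}$$

*The integrand is nonnegative, and $D_\sigma$ is lower semicontinuous. Moreover,*

$$A_\sigma=\int_{\gamma>\gamma_1}|L_\gamma\cap B_1|\,d\nu\ \ge\ c\sigma^n\log^{n/2}(1/\sigma).\tag{13}$$

**Proof.** Integrating (6) over $x$ gives (12), with a nonnegative integrand. Each $\Omega_\gamma$ is continuous because translation is continuous in $L^1$. Fatou's lemma then gives lower semicontinuity.

On $B_1$, we have $q_\sigma\ge\gamma_1$, so the integrand in (3) equals $\nu((\gamma_1,q_\sigma(x)])$. Fubini's theorem gives the identity in (13). Finally, some compact interval of $(0,\infty)$ has positive $\nu$-measure. For $\gamma$ in this interval, $L_\gamma$ is a ball of radius $\sigma\sqrt{2\log(q_\sigma(0)/\gamma)}\asymp\sigma\sqrt{\log(1/\sigma)}$. □

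In particular, exponentially small terms are $o(A_\sigma)$. We also note that iterating (C2) gives, for some $d>0$,

$$W(\lambda r)\le C\lambda^dW(r)\qquad(\lambda\ge1,\ r\ge0).\tag{14}$$

**Lemma 2.** *Let $p\le M$ and $0<\tau\le1$. For $\sigma$ below a threshold depending only on $n,M,\tau$, and for all $\mu$ and $r\ge0$,*

$$\mathbb P(|X-\mu|\le r)\le\Omega_{\gamma_r}(\mu)\le\mathbb P(|X-\mu|\le r+\tau)+e^{-\tau(r+\tau)/(4\sigma^2)}.\tag{15}$$

*Let $F_\sigma(\mu)$ be the part of (12) over $\gamma\le\gamma_1$. Under (C2), uniformly in $\mu$,*

$$\mathbb E H_\sigma(|X-\mu|-1)-O(e^{-c/\sigma^2})\le F_\sigma(\mu)\le\mathbb E H_\sigma(|X-\mu|).\tag{16}$$

**Proof.** On $B_r$, we have $q_\sigma/\gamma_r\ge q_\sigma(0)\ge M$, which gives the lower bound in (15). Outside $B_{r+\tau}$, we have $|x|^2-r^2\ge\tau|x|$. Hence

$$\int_{|x|>r+\tau}\frac{q_\sigma}{\gamma_r}\le e^{-\tau(r+\tau)/(4\sigma^2)}\,q_\sigma(0)\int e^{-\tau|x|/(4\sigma^2)}dx\le e^{-\tau(r+\tau)/(4\sigma^2)},\tag{17}$$

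because the product of $q_\sigma(0)$ and the last integral is $C(\sigma/\tau)^n$. This gives the upper bound.

Now take $\tau=1$ and integrate (15) against $\nu$ over $r\ge1$, using $\nu\{\gamma_r:1\le r<s\}=H_\sigma(s)$. This gives (16) with an error of at most $\sum_{k\ge1}e^{-k/(4\sigma^2)}G((k+1)/\sigma)$, which is exponentially small by (14). □

**Lemma 3.** *Assume (C2), and let $p$ be admissible.*

*(a) $\mathbb E W(K|X|+K)<\infty$ for every $K>0$.*

*(b) For fixed $\delta>0$, the quantity*

$$\int_{|x-y|>\delta}\int_{(1,\infty)}(q_\sigma^y/\gamma-p)_+\,d\nu\,dx$$

*is exponentially small, uniformly for $y$ in a bounded set.*

**Proof.** Let $g$ be as in (A3). Choose $c>0$ with $2g(x)\le e^{-2c|x|^2}$ for large $|x|$. At such a point, if $p(x)\ge e^{-c|x|^2}$, then $g/\gamma\le p/2$ for all $\gamma>e^{-c|x|^2}$. By (6),

$$pf(g/p)\ge\tfrac12\,p\,G(\sqrt{2c}\,|x|).$$

On the set where $p(x)<e^{-c|x|^2}$, the right side is integrable by (14). Thus $\mathbb E G(\sqrt{2c}\,|X|)<\infty$, and (14) gives (a).

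For (b), the number $\theta=\sup_{|x-y|>\delta}q_\sigma^y(x)/g(x)$ is exponentially small, uniformly for bounded $y$. Once $\theta\le1$, the integrand is at most $\theta(g/\gamma-p)_+$. The integral is therefore at most $\theta D_f(g\|p)$. □

## Appendix 2: Proof of Theorem 1

### A2.1 Sufficiency

Assume (C1)–(C3), and let $p$ be admissible. A common dilation of $p$ and the Gaussians preserves the divergence and rescales $\sigma$ by a constant. We may thus assume $M=1$.

Fix $\delta_0>0$. By (A1), there is $\eta\in(0,1/2]$ with $p(x)\le1-2\eta$ for $|x-x^*|\ge\delta_0/2$. By (A2), $p\ge1-\eta$ on some ball of radius $\delta\le\min(1,\delta_0/2)$. Translate so that this ball is $B_\delta$.

The value $D_\sigma(0)$ is finite. Indeed, the levels $\gamma\le\gamma_1$ are controlled by (16) and Lemma 3(a), and $(\gamma_1,2q_\sigma(0)]$ has finite $\nu$-measure. At higher levels, $(q_\sigma/\gamma-p)_+$ vanishes on $B_\delta$, so Lemma 3(b) applies.

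Let $|\mu-x^*|\ge\delta_0$, so that $p\le1-2\eta$ on $B(\mu,\delta)$. Put $a=\delta/2$, $h=|\mu|+1$, and $T=C_*W(h)$. We bound

$$D_\sigma(\mu)-D_\sigma(0)=\int\big[\Omega_\gamma(0)-\Omega_\gamma(\mu)\big]d\nu$$

from below on three ranges of $\gamma$. All estimates are uniform in $\mu$.

*The range $\gamma>\gamma_a$.* Define

$$I_\gamma=\int_{B_\delta}\Big[\min\big(p(x),q_\sigma(x)/\gamma\big)-\min\big(p(\mu+x),q_\sigma(x)/\gamma\big)\Big]dx.$$

Then

$$\Omega_\gamma(0)-\Omega_\gamma(\mu)\ge I_\gamma-\int_{|x|>\delta}(q_\sigma/\gamma-p)_+\,dx.$$

The last term has an exponentially small $\nu$-integral over this range. For $\gamma>1$, this is Lemma 3(b). For $\gamma_a<\gamma\le1$, it follows from (17) with $r=\tau=a$, together with (14).

The integrand of $I_\gamma$ is nonnegative, and it is at least $\eta$ on $L_\gamma$. In this range, $L_\gamma\subset B_\delta$. Hence (13) and (C1) give

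$$\int_{\gamma>\gamma_a}I_\gamma\,d\nu\ge\eta\big[A_\sigma-|B_1|\,\nu((\gamma_1,\gamma_a])\big]\ge\frac\eta2A_\sigma.\tag{18}$$

We also claim that

$$\int_{\gamma>\gamma_a}I_\gamma\,d\nu\ge\frac1{16}J_\sigma(T).\tag{19}$$

This is trivial unless $T>q_\sigma(0)/2$. In that case, $|\mu|$ exceeds a bound which tends to infinity as $\sigma\to0$. By Lemma 3(a),

$$T\,\mathbb P(|X-\mu|\le\delta)\le C_*\,\mathbb E\big[W(|X|+2);\,|X|\ge|\mu|-1\big]\le\frac1{16}.$$

For $q_\sigma(0)/2<\gamma\le T$, we have $\min(p,q_\sigma/\gamma)\ge q_\sigma/(4\gamma)$ on $B_\delta$. Since $\int_{B_\delta}q_\sigma\ge1/2$,

$$I_\gamma\ge\frac1{8\gamma}-\frac1{16T}\ge\frac1{16\gamma}.$$

Integrating and using $d\nu/\gamma=df'$ proves (19).

Averaging (18) and (19), we find that this range contributes at least $c_0[A_\sigma+J_\sigma(T)]-o(A_\sigma)$, where $c_0=\eta/32$.

*The range $\gamma_1<\gamma\le\gamma_a$.* The integrand is at least $-1$. By (C1), this range contributes at least $-o(A_\sigma)$.

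*The range $\gamma\le\gamma_1$.* By (16), this range contributes at least

$$\mathbb E\big[H_\sigma(|X-\mu|-1)-H_\sigma(|X|)\big]-o(A_\sigma).\tag{20}$$

Choose a positive integer $K_0$ with $\mathbb P(|X|\le K_0)\ge1/2$, and put $N=K_0+3$. Then choose $K\ge K_0$ with

$$NC_*\,\mathbb E\big[W(|X|);\,|X|>K\big]\le c_0/2.$$

If $|X|\le K_0$, then $|X-\mu|-1\ge h-N+1$. Also, $h/N\le\max(1,h-N+1)$ and $H_\sigma(1)=0$. The event $|X|\le K$ therefore contributes at least $\frac12H_\sigma(h/N)-H_\sigma(K)$ to the expectation in (20). By (C1), $H_\sigma(K)=o(A_\sigma)$.

On the event $|X|>K$, we use $|X-\mu|-1\ge|X|-h$. Divide $[\max(0,|X|-h),|X|]$ into $N$ equal intervals and apply (5) to each. This event contributes at least

$$-\frac{c_0}2\big[A_\sigma+H_\sigma(h/N)+J_\sigma(T)\big].$$

Adding the three ranges, we obtain

$$\inf_{|\mu-x^*|\ge\delta_0}D_\sigma(\mu)\ge D_\sigma(0)+\Big(\frac{c_0}2-o(1)\Big)A_\sigma>D_\sigma(0).$$

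By lower semicontinuity, $D_\sigma$ attains a finite minimum, and all minimizers lie in $B(x^*,\delta_0)$. Since $\delta_0$ is arbitrary, $D_f$ is MAP consistent.

### A2.2 Necessity of (C1)

Suppose that $\nu((\gamma_b,\gamma_a])\ge c_1A_\sigma$ along a sequence $\sigma\to0$, for some $0<a<b$ and $c_1>0$. Fix $0<\delta<\min(a,1/2)$ with $2|B_\delta|<1/2$.

Let $p_0$ be a continuous radial p.d.f. which equals $2$ on $B_\delta$, decreases strictly in $|x|$ outside $B_\delta$, and equals $q_1$ outside some $B_R$. Such a p.d.f. exists: for large $R$, the allowed profiles on $[\delta,R]$ form a convex set and give total masses on both sides of $1$. A superscript $0$ marks quantities computed from $p_0$.

We have

$$\Omega_\gamma^0(\mu)=\int_0^\infty\big|\{p_0>s\}\cap\{q_\sigma^\mu>\gamma s\}\big|\,ds.$$

Two balls overlap most when they are concentric, so $\Omega_\gamma^0(\mu)\le\Omega_\gamma^0(0)$ for all $\gamma$ and $\mu$.

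For $a\le r\le b$ and $\delta/4\le|\mu|\le\delta$, strict radial decrease gives $\int_{B_r}p_0>\int_{B(\mu,r)}p_0$. By compactness, the gap has a positive lower bound. Applying (15) with a small fixed $\tau$, we get $\Omega^0_{\gamma_r}(0)-\Omega^0_{\gamma_r}(\mu)\ge c_2>0$. Thus, along the sequence,

$$D_\sigma^0(\mu)\ge D_\sigma^0(0)+c_1c_2A_\sigma\qquad(\delta/4\le|\mu|\le\delta).\tag{21}$$

Choose a continuous $u$ supported in $B_\delta$, with $|u|\le1$ and $\int u=0$, whose unique maximizer $x^*$ satisfies $|x^*|=\delta/2$. Set $p=p_0+\epsilon u$, where $0<\epsilon<\min(1,c_1c_2/2)$. This p.d.f. satisfies the hypotheses of [1]. It is admissible with $g=q_1$ and has mode $x^*$.

Let $|\mu|\le\delta$. Since $p,p_0\ge1$ on $B_\delta$, we have $|\Omega_\gamma(\mu)-\Omega_\gamma^0(\mu)|\le\epsilon|L_\gamma\cap B_1|$. For $\gamma\le\gamma_1$, we have $q_\sigma^\mu/\gamma\ge3$ on $B_\delta$, so the difference equals $\epsilon\int u=0$. By (13),

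$$D_\sigma^0(\mu)-\epsilon A_\sigma\le D_\sigma(\mu)\le D_\sigma^0(\mu)+\epsilon A_\sigma.$$

Together with (21), this shows that, along the sequence, $D_\sigma$ does not attain a finite minimum in $B(x^*,\delta/4)$. Hence $D_f$ is not MAP consistent.

### A2.3 Necessity of (C2)

The remaining two counterexamples share one construction. Let $g=q_{s_0}$, with $s_0$ chosen so that $g(0)=6$. Suppose that $v$ is measurable and

$$0\le v\le2,\qquad\int v\le\frac12,\qquad\int v(x)\,G(|x|/s_0)\,dx<\infty.\tag{22}$$

By the intermediate value theorem, there is $\theta\in[1/2,1]$ for which

$$p=\max(v,\theta g)\tag{23}$$

is a p.d.f. It satisfies (A1) and (A2), with $x^*=0$ and $3\le M\le6$.

It also satisfies (A3). Where $p\le g$, we have $pf(g/p)\le f(2)p$. Elsewhere, $p=v$ and $e^{-|x|^2/(2s_0^2)}\le g/p<1$. Since $f\le-\psi$ on $(0,1]$, we have $pf(g/p)\le v\,G(|x|/s_0)$ there.

Now suppose that (C2) fails. Choose a rapidly increasing sequence $r_k$ with $G(2r_k)\ge2^kW(r_k)$. For $k\ge1$, choose disjoint balls

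$$U_k\subset\{s_0r_k/2\le|x|\le s_0r_k\},\qquad|U_k|=2^{-k-1}/W(r_k).$$

The indicator $v$ of their union satisfies (22). Define $p$ by (23).

Fix any $\mu$ and any $\sigma\le s_0/5$. For large $k$, we have $2q_\sigma^\mu\le e^{-2r_k^2}$ and $p\ge1$ on $U_k$. By (6), each such $U_k$ contributes at least $|U_k|G(2r_k)/2\ge1/4$ to $D_\sigma(\mu)$. Thus $D_\sigma\equiv\infty$, and $D_f$ is not MAP consistent.

### A2.4 Necessity of (C3)

We may assume that (C1) and (C2) hold and that (C3) fails. The construction is of the classical gliding hump type. In this subsection, $C$ depends only on $f$ and $n$. Define

$$\Lambda_\sigma(h)=\sup_{s\ge0}\frac{H_\sigma(s)-H_\sigma(s-h)}{W(s)}.$$

This is finite by (14), and it is nondecreasing and subadditive in $h\ge0$. The failure of (C3) gives $\sigma_j\to0$ and $\ell_j\ge0$ such that

$$\Lambda_{\sigma_j}(\ell_j)>j\big[A_{\sigma_j}+H_{\sigma_j}(\ell_j)+J_{\sigma_j}(jW(\ell_j))\big].$$

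For each pair $(\sigma,\ell)$ in this sequence, put $h=\max(2,\ell/8)$ and $\Lambda=\Lambda_\sigma(h)\ge\Lambda_\sigma(\ell)/8$. For fixed $K$, we have $H_\sigma(\max(16,K))=o(A_\sigma)$ by (C1), and $J_\sigma(KW(2))=0$ for small $\sigma$. Hence, along the sequence,

$$A_\sigma+H_\sigma(\max(8h,K))+J_\sigma(KW(h))=o(\Lambda).\tag{24}$$

*Construction.* Fix a unit vector $\mathbf e$ and a small $\kappa\le\min(1/2,|B_1|)$. Suppose that $v_1,\dots,v_{k-1}$ have been defined. Choose $K_k$ such that

$$\int_{|x|>K_k}W(2|x|)\,(g+v_1+\dots+v_{k-1})\,dx\le\kappa^{k+1}.\tag{25}$$

By (24), there is a member of the sequence with $\sigma<1/k$ and

$$A_\sigma+H_\sigma(\max(8h,2K_k))+J_\sigma(\kappa^{-k-1}W(h))\le\kappa^{k+1}\Lambda.\tag{26}$$

Choose $s$ such that

$$H_\sigma(s)-H_\sigma(s-h)\ge\Lambda W(s)/2.\tag{27}$$

Then $H_\sigma(s)>H_\sigma(8h)$, so $s>8h$. Let $U_k$ be the ball with center $(s+3)\mathbf e$ and volume $\kappa^k/W(s)$. Its radius is at most $1$. Set

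$$y=4h\mathbf e,\qquad\Gamma=\max\big(\kappa^{-k-1}W(h),\,q_\sigma(0)/2\big),\qquad v_k=\max(\mathbf 1_{U_k},\,q_\sigma^y/\Gamma).$$

Then $v_k\le2$, and (14) gives

$$\int_{U_k}W(2|x|)\,dx\le C\kappa^k,\qquad\int W(2|x|)\,\frac{q_\sigma^y}{\Gamma}\,dx\le C\kappa^{k+1}.\tag{28}$$

For small $\kappa$, the function $v=\sup_kv_k$ therefore satisfies (22). Define $p$ by (23). From (25) and (28),

$$\int_{|x|>K_k,\ x\notin U_k}W(2|x|)\,p\,dx\le C\kappa^{k+1}.\tag{29}$$

*Comparison.* Take the parameters of stage $k$, with $k$ large, and let $|\mu|\le1$. Since $p\ge q_\sigma^y/\Gamma$, we have $\Omega_\gamma(y)=1/\gamma$ for $\gamma>\Gamma$. Together with (16) and Lemma 3(a), this shows that $D_\sigma(y)<\infty$. We estimate

$$D_\sigma(\mu)-D_\sigma(y)=\int\big[\Omega_\gamma(y)-\Omega_\gamma(\mu)\big]d\nu.$$

The levels $\gamma>\Gamma$ contribute a nonnegative amount. Since $\Omega_\gamma(\mu)\le1/\gamma$, the levels $q_\sigma(0)/2<\gamma\le\Gamma$ contribute at least $-J_\sigma(\kappa^{-k-1}W(h))$.

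For $\gamma_1<\gamma\le q_\sigma(0)/2$, the ball $L_\gamma$ has radius $R$ with $R^2\ge2\sigma^2\log2$. Hence

$$\Omega_\gamma(\mu)\le6|L_\gamma|+R^n\int_{|z|>1}2^{1-|z|^2}dz\le C|L_\gamma|.$$

As $\Omega_\gamma(\mu)\le1$ as well, we get $\Omega_\gamma(\mu)\le C|L_\gamma\cap B_1|$. These levels contribute at least $-CA_\sigma$.

By (16), the levels $\gamma\le\gamma_1$ contribute at least $\mathbb E Z(X)-A_\sigma$, where

$$Z(x)=H_\sigma(|x-\mu|-1)-H_\sigma(|x-y|)\ge H_\sigma(|x|-2)-H_\sigma(|x|+4h).$$

We split $\mathbb E Z(X)$ over three regions.

- On $U_k$, we have $|x-\mu|-1\ge s$, $|x-y|\le s+4-4h\le s-h$, and $p\ge1$. By (27), this region contributes at least $\kappa^k\Lambda/2$.
- Off $U_k$, where $|x|\le\max(4h,K_k)$, we have $Z\ge-H_\sigma(\max(8h,2K_k))$.
- In the remaining region, $Z(x)\ge-W(2|x|)\Lambda_\sigma(4h+2)\ge-5\Lambda W(2|x|)$. By (29), this region contributes at least $-C\kappa^{k+1}\Lambda$.

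Combining these bounds with (26) gives

$$D_\sigma(\mu)-D_\sigma(y)\ge\kappa^k\Lambda\,(1/2-C\kappa).$$

The constant $C$ does not depend on $\kappa$, so the right side is positive if $\kappa$ was fixed small enough. Along a sequence $\sigma\to0$, no minimizer then lies within distance $1$ of the mode. This completes the proof of Theorem 1. □

## Appendix 3: Proof of Theorem 2

Take $x^*=0$ and $\mathbf Q=\nabla^2p(0)$. Then $p(0)=M$ and $\nabla p(0)=0$. By Corollary 1, $\mu_\sigma\to0$.

*Step 1: Localization.* Using a smooth cutoff, choose $\delta>0$ and a function $\tilde p$ such that $\tilde p=p$ on $B_{2\delta}$, $M/2\le\tilde p\le M$, and $\tilde p-M$ is $C^3$ with compact support. By (6),

$$P(t,s):=sf(t/s)-sf(0)=-\int_{(0,1]}\min(s,t/\gamma)\,d\nu+\int_{(1,\infty)}(t/\gamma-s)_+\,d\nu.$$

For $s,t\le M$, the first integral is at most $M[f(0)-f(t/M)]=O(t^\epsilon)$. Define

$$\Phi(\mu)=\int P\big(q_\sigma(x),\tilde p(\mu+x)\big)\,dx.$$

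For $|\mu|\le\delta$, the integrands of $D_\sigma(\mu)-f(0)$ and $\Phi(\mu)$ agree for $x\in B_\delta$. Outside $B_\delta$, the first part of $P$ is $O(q_\sigma^\epsilon)$. The second part vanishes there for $\tilde p$ and is controlled by Lemma 3(b) for $p$. Thus $D_\sigma-f(0)-\Phi$ is exponentially small, uniformly on $B_\delta$.

It follows that $\Phi(\mu_\sigma)\le\inf_{B_\delta}\Phi+\tau^2$ for some exponentially small $\tau>0$.

*Step 2: An approximate stationary point.* Put $\rho_\mu(x)=q_\sigma(x)/\tilde p(\mu+x)$. For small $\sigma$, $\log\rho_\mu$ is strictly concave, so its level sets have measure zero.

We have $\partial_sP(t,s)=-\Psi(t/s)$ unless $t/s$ is one of the countably many jumps of $\Psi$. Also, $\Psi(t)\le f(0)-f(t)=O(t^\epsilon)$ for $t\le1$, so $\Psi(2q_\sigma/M)$ is integrable. Dominated convergence shows that $\Phi$ is differentiable, with

$$\nabla\Phi(\mu)=-\int\Psi(\rho_\mu(x))\,\nabla\tilde p(\mu+x)\,dx.$$

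Following [18], let $m$ minimize $\Phi(\mu)+\tau|\mu-\mu_\sigma|$ over $B_\delta$. Then $|m-\mu_\sigma|\le\tau$, so $m$ is an interior point and $|\nabla\Phi(m)|\le\tau$.

Put $k=\Psi(\rho_m)$ and $k_0=\Psi(q_\sigma/M)$. Let $\langle\cdot\rangle$ denote the average with density $k/\int k$. Since $\int k\ge\int k_0\ge c\sigma^n$, the vector

$$\xi=\langle\nabla\tilde p(m+x)\rangle\tag{30}$$

is exponentially small.

*Step 3: Moments of $k$.* We have $k=\int\mathbf 1_{S_\gamma}d\nu$ with $S_\gamma=\{\rho_m\ge\gamma\}$, and $k_0=\int\mathbf 1_{L_{\gamma M}}d\nu$. Let $R_\gamma$ be the radius of the ball $L_{\gamma M}\subset S_\gamma$, with $R_\gamma=0$ if it is empty.

Since $0\le\log(M/\tilde p(z))\le C|z|^2$, every $x\in S_\gamma$ satisfies

$$|x|^2\le R_\gamma^2+C\sigma^2(|m|^2+|x|^2).$$

Hence $S_\gamma\subset B_{(1+C\sigma^2)R_\gamma}$ if $R_\gamma>|m|$, and $S_\gamma\subset B_{2|m|}$ otherwise. Moreover, $S_\gamma$ is empty for $\gamma>2q_\sigma(0)/M$. Integrating over $\gamma$ gives

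$$\langle|x|^2\rangle\le CV_\sigma+4|m|^2\tag{31}$$

and, for $j=0,2$,

$$0\le\int|x|^j(k-k_0)\le C\sigma^2\int|x|^jk_0+C|m|^{n+j}\,\Psi(2q_\sigma(0)/M).\tag{32}$$

The function $(\log\rho_m-\log\gamma)_+$ is Lipschitz with compact support, so its gradient integrates to zero. Integrating this identity against $\nu$ gives

$$\langle x\rangle=-\sigma^2\langle\nabla\log\tilde p(m+x)\rangle.$$

Since $\nabla\log\tilde p(z)=\nabla\tilde p(z)/M+O(|z|^2)$, (30) and (31) yield

$$\langle x\rangle=O\big(\sigma^2(|\xi|+|m|^2+V_\sigma)\big).\tag{33}$$

*Step 4: The upper bounds.* Substitute $\nabla\tilde p(z)=\mathbf Qz+O(|z|^2)$ into (30). By (31) and (33), $|m|=O(|\xi|+|m|^2+V_\sigma)$. As $m\to0$, the quadratic term can be absorbed, and (10) follows.

Where $|x|^2>4n\sigma^2\log(1/\sigma)$, we have $q_\sigma(x)\le e^{-|x|^2/(4\sigma^2)}$. This region contributes $O(\sigma^{n+2})$ to $\int|x|^2k_0$. Since $\int k_0\ge c\sigma^n$, we obtain $V_\sigma=O(\sigma^2\log(1/\sigma))$.

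*Step 5: The leading term.* Assume now that $\Psi(2t)=O(\Psi(t))$ as $t\to\infty$. Integration over $B_\sigma$ gives

$$\int|x|^jk_0\ge c\sigma^{n+j}\,\Psi(2q_\sigma(0)/M)\qquad(j=0,2).\tag{34}$$

Consequently,

$$\int k_0\le|B_\sigma|\,\Psi(q_\sigma(0)/M)+\sigma^{-2}\int|x|^2k_0\le C\sigma^{-2}\int|x|^2k_0,$$

so $V_\sigma\ge c\sigma^2$. Step 4 now gives $|m|=O(V_\sigma)=o(\sigma)$.

By (32) and (34), $\int|x|^j(k-k_0)=o(\int|x|^jk_0)$ for $j=0,2$. Since $k_0$ is radial,

$$\langle(m+x)(m+x)^T\rangle=V_\sigma I_n+o(V_\sigma).$$

Finally, write

$$\nabla\tilde p(z)=\mathbf Qz+\tfrac12\nabla^3p(0)[z,z]+\omega(z)|z|^2,$$

where $\omega$ is bounded and tends to zero at the origin. At $z=m+x$, the last term has average $o(V_\sigma)$, because its contribution from outside any fixed ball about the origin is exponentially small. Substituting into (30) and using (33), we obtain

$$\mathbf Qm+\frac{V_\sigma}2\nabla\Delta p(0)=o(V_\sigma).$$

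Since $|m-\mu_\sigma|\le\tau=o(V_\sigma)$, this proves (11). □
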